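\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\T}{{\top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
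\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Minimax Limits of Federated Inference for High-Dimensional Tail Index Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated tail index regression shortens confidence intervals by combining clients that share a covariate effect. Present guarantees cover a bounded number of such clients and do not say how far the gain extends. We study a coefficient shared by $K$ clients under a Hall-type tail condition. Each client has $m$ observations, $p$ covariates and its own $s$-sparse nuisance coefficients. We show that the rate of the pooled, nuisance-free problem is attainable when $\min(Ks^2,p)$ is polynomially smaller than $m$, and is unattainable when $\min(Ks^2,p)/m\to\infty$. This boundary involves neither the number of exceedances nor the second-order parameter. For $p$ polynomially below $m$, no sparsity is needed and the gain persists for any polynomial number of clients. For $p$ polynomially above $Ks^2$, we find the minimax interval length up to constants, also for unequal clients. It stops improving at about $m/(s\log p)^2$ clients. The optimal procedures run in polynomial time, need one upload from each client, and combine several thresholds. Exceedances of a single high threshold are proved to be insufficient.
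\end{abstract}
\noindent{\bf Keywords}: Heterogeneous data; Hall class; minimax confidence intervals; debiased inference; multiple thresholds.

\section{Introduction}

The tail index measures how quickly the probability of a large loss decays. Tail index regression \citep{beirlant2003,wang2009} lets it depend on covariates through $\alpha(\bx)=\exp(\bx^\T\bth)$, so that each coefficient describes one source of extreme risk. The model holds only approximately at any finite height. It is therefore fitted to the exceedances of a high threshold, and a single insurer or bank may have few of these.

\citet{geng2026} proposed a personalized federated remedy. Every client keeps its own sparse coefficient vector, and clients that agree in one coordinate average their debiased estimates of that coordinate. The resulting intervals are shorter than local ones. Their inference theorem assumes that the number of clients sharing a coefficient is bounded, so for clients of comparable size it yields a constant-factor gain. This leaves the main question about federation open: how much precision can a large number of clients provide?

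Extremes make this question harder than it is for ordinary regression. The error of the Pareto approximation does not average out, so the threshold must rise as clients are added. Each client is then left with fewer exceedances from which to learn its own nuisance coefficients. In a large federation, most clients have none.

We answer the question in terms of the raw sample sizes. Let $N$ be the total sample size and $\rho>0$ the second-order parameter. Without nuisance coefficients, the best rate is $N^{-\rho/(2\rho+1)}$ \citep{hallwelsh1984}. We call it the \textit{pooled rate}. Our contributions are of three kinds.

First, we locate the boundary for the pooled rate. For $K$ clients of size $m$, dimension $p$ and sparsity $s$, the boundary is
\[
\min(Ks^2,p)\approx m,
\]
up to subpolynomial factors. In particular, when $p$ is polynomially smaller than $m$, every client may have an unrestricted nuisance vector at no cost in rate. This holds even if both $p$ and $K$ exceed the number of high exceedances in the whole federation.

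Second, we determine the minimax length up to constants when $p$ is polynomially larger than $Ks^2$, allowing unequal sizes and sparsities. The formula identifies which clients are worth using. For equal clients it has four regimes and ends at a floor that does not depend on $K$. We also prove that methods confined to the exceedances of one high threshold lose the pooled rate much earlier.

Third, we construct procedures that attain these rates and give asymptotically normal statistics. They use observations below the final threshold, whose approximation error is too large for direct estimation. These observations enter only through terms in which their error is multiplied by other errors.

\subsection{Related works}

For one sample with an exact Pareto tail above the threshold, \citet{sasaki2024} obtain normal limits when $s(\log p)^{3/2}\ll\sqrt n$, where $n$ counts exceedances. \citet{geng2026} allow Hall-type tails and a bounded number of clients per group, again under a sparsity condition stated through exceedance counts. \citet{chenzhou2026} need a similar square-root condition in a model where covariates change the scale of the tail. \citet{chen2022} study distributed estimation without covariates. \citet{yang2025} shows that covariates can become collinear above a constant threshold. We avoid this problem with quantile regression thresholds, a familiar device \citep{northrop2011}.

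In linear regression, the sparsity barrier for confidence intervals is due to \citet{caiguo2017}. We follow their idea of hiding a random sparse vector, and combine it with tail perturbations of the kind used by \citet{hallwelsh1984}. Restrictions on the number of machines for averaged debiased estimators appear in \citet{lee2017} and \citet{battey2018}. Our lower bounds apply to all procedures, even those with access to the raw data of every client.

The procedures also build on earlier ideas. Balancing weights come from \citet{javanmard2014} and \citet{athey2018}. Estimating a nuisance quantity at a lower threshold is standard for the second-order parameter \citep{gomes2002}. Our higher-order corrections follow \citet{robins2008} and \citet{liu2017}, and we truncate them as in multi-index Monte Carlo \citep{hajiali2016}. The linearizing score is a smoothed form of the log--log transformation of \citet{nicolau2024}. What we add is the use of these tools across threshold levels, the correction for the drift of the covariate law between levels, and the matching lower bounds.

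Section~\ref{sec:model} gives the model and a local pilot estimator. Section~\ref{sec:minimax} states the minimax results, and Section~\ref{sec:inference} develops the inference procedures. Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary material that follows it.

\textbf{Notations.}
We write $[K]=\{1,\dots,K\}$, $u_+=\max(u,0)$, and $\vee,\wedge$ for maximum and minimum. The vector $\be_j$ is the $j$-th unit vector, and $\|\cdot\|$ is the operator norm of a matrix. Limits are taken as $N\to\infty$, and inequalities are asserted for all large $N$. The positive constants $c,C$ may change from line to line. They depend only on the fixed constants of the model and of the procedures. We write $u\asymp v$ if $cv\le u\le Cv$.

\section{Model and local estimation}\label{sec:model}

Client $k\in[K]$ holds $N_k$ independent copies of $(\bx,y)\in\mathbb R^p\times\mathbb R$, drawn from its own law. Clients are independent, $N=\sum_kN_k$, and $\alpha_k(\bx)=\exp(\bx^\T\bth_k)$. Fix $\rho>0$, $B\ge2$, $\kappa\ge3$ and an arbitrarily small $\eta\in(0,1)$. Given integer sparsity bounds $s_k$, put
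\begin{gather*}
\gamma=\frac{\rho}{2\rho+1},\qquad \ell=\log N,\qquad \Lambda=\log(pN),\\
L_k=\frac1{2\rho+1}\log\frac{N_k}{s_k\Lambda},\qquad
r_k=e^{-\rho L_k}=\Big(\frac{s_k\Lambda}{N_k}\Big)^{\gamma}.
\end{gather*}

\begin{assumption}\label{as:model}
For each client $k$:
(i) there is a function $c_k(\bx)\in[1/B,B]$ such that
\[
\Big|\frac{t^{\alpha_k(\bx)}\,\bbP(y>t\mid\bx)}{c_k(\bx)}-1\Big|\le B\,t^{-\rho\alpha_k(\bx)}\quad\text{for all }t\ge1;
\]
(ii) $\E\exp\{(\bu^\T\bx)^2/\kappa^2\}\le2$ and $\E(\bu^\T\bx)^2\ge\kappa^{-2}$ for all unit vectors $\bu$;
(iii) there is a set $\cS_k$ with $|\cS_k|\le s_k$ and $\sum_{i\notin\cS_k}|\theta_{ki}|\le\sqrt{s_k}\,r_k$;
(iv) $\theta_{kj}=\vartheta$, where $j$ is a given coordinate and $\vartheta$ is common to all clients.
\end{assumption}

\begin{assumption}\label{as:regime}
$2\le s_k\le p\wedge(N_kN^{-\eta})$ for all $k$, and $\log p\le N^{o(1)}$.
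\end{assumption}

The target is $\vartheta$. The other coefficients, the covariate laws and the functions $c_k$ may be unrelated across clients. No smoothness is required of $c_k$, and $y$ need not have a density.

Part (i) of Assumption~\ref{as:model} contains the Hall class of \citet{geng2026}, with $\rho=\underline\beta/\overline\alpha$ in their notation. Part (ii) replaces their conditions on the covariates of exceedances by a condition on the population; neither condition implies the other. Part (iii) covers all $s_k$-sparse vectors, and it is no restriction when $s_k=p$. Since $\eta$ is arbitrary, Assumption~\ref{as:regime} allows $K$ to be any power of the local sample sizes.

Let $T=\log(y\vee1)$ and $Z(\bth)=e^{\bx^\T\bth}T$. We say that an observation exceeds \textit{level} $L$ if $Z(\bth)>L$. At $\bth=\bth_k$ this event has conditional probability of order $e^{-L}$ for every $\bx$.

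Fix $f\in(0,1/4]$. Each client forms three folds of size $\lfloor fN_k\rfloor$, and a fourth fold with the remaining $N_k'$ observations. Averages over these folds are denoted by $\hE_1,\dots,\hE_4$. A threshold function is first obtained by penalized quantile regression \citep{belloni2011}:
\begin{equation}\label{eq:pilot0}
\bth_k^\circ\in\arg\min_{\bth}\ \hE_1\Big[\big\{\log Z(\bth)-\log(L_k/4)\big\}_+-e^{-L_k/4}\bx^\T\bth\Big]+\frac{4e^{-L_k/4}}{L_k\sqrt{s_k}}\|\bth\|_1 .
\end{equation}
With $w(\bx)=\exp(L_ke^{-\bx^\T\bth_k^\circ})$ and a sufficiently large constant $C_\lambda$, the pilot estimator is
\begin{equation}\label{eq:pilot}
\widehat\bth_k\in\arg\min_{\bth}\ e^{L_k}\hE_2\Big[\one\{y>w(\bx)\}\Big\{e^{\bx^\T\bth}\log\frac{y}{w(\bx)}-\bx^\T\bth\Big\}\Big]+\frac{C_\lambda r_k}{\sqrt{s_k}}\|\bth\|_1 .
\end{equation}
Both programs are convex. Here and below, a quantity whose defining problem has no solution may be set arbitrarily.

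\begin{proposition}[Pilot estimator]\label{prop:pilot}
Under Assumptions~\ref{as:model}(i)--(iii) and~\ref{as:regime}, with probability at least $1-CN^{-3}$,
\[
\|\widehat\bth_k-\bth_k\|_2\le Cr_k\quad\text{and}\quad\|\widehat\bth_k-\bth_k\|_1\le C\sqrt{s_k}\,r_k .
\]
\end{proposition}

\section{Minimax properties of federated inference}\label{sec:minimax}

Assumption~\ref{as:regime} is in force from now on. Let $\cP$ be the class of laws satisfying Assumption~\ref{as:model}. Define
\[
\cL=\inf_{\mathrm{CI}}\ \sup_{P\in\cP}\ \E_P\,\mathrm{length}(\mathrm{CI}),
\]
where the infimum is over all intervals, computed from the data of all clients, that cover $\vartheta$ with probability at least $0.95$ throughout $\cP$. The proofs give the same rates for the estimation error in probability. We speak of \textit{equal clients} when $N_k=m$ and $s_k=s$ for all $k$.

\begin{theorem}[Boundary for the pooled rate]\label{thm:boundary}
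For equal clients:\\
(1) If $\min(Ks^2,p)\le mN^{-\eta}$, then $\cL\asymp N^{-\gamma}$.\\
(2) In all cases,
\[
\cL\ge cN^{-\gamma}\Big\{1\vee\frac{\min(Ks^2,p)}{m}\Big\}^{\gamma}.
\]
\end{theorem}

The rate depends on $\rho$, but the boundary does not. When $\rho$ is small, only $N^{2\gamma}$ observations are high enough to estimate $\vartheta$ directly, yet the federation tolerates nuisance parameters just as well. The two ways of meeting the condition in part (1) call for different procedures. The next two theorems treat them for unequal clients.

\begin{theorem}[No saturation below the local sample size]\label{thm:dense}
Suppose that $p\le N^{-\eta}\min_kN_k$ and $s_k=p$ for all $k$, so that the nuisance coefficients are unrestricted. Then $\cL\asymp N^{-\gamma}$.
\end{theorem}

For a nonempty set $H\subset[K]$, let $N_H=\sum_{k\in H}N_k$ and $r_H=\max_{k\in H}r_k$. Put
\begin{equation}\label{eq:Rstar}
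R_*=\min_{H}\ \min\big\{N_H^{-\gamma}+\ell\,r_H^2,\ \ \ell\,N_H^{-\gamma}+r_H^2\big\}.
\end{equation}

\begin{theorem}[Minimax length in high dimensions]\label{thm:sparse}
In all cases $\cL\le CR_*$. If $p\ge N^\eta$ and $\sum_ks_k^2\le p^{1-\eta}$, then $\cL\asymp R_*$.
\end{theorem}

The minimum in \eqref{eq:Rstar} is attained by a set of the form $\{k:r_k\le r\}$. Under the conditions of the theorem, clients with $r_k^2>R_*$ can be discarded without loss in rate, although they share $\vartheta$ exactly and may hold most of the data. The lower bound uses exactly sparse vectors and a known Gaussian design with an intercept. It also holds when $\vartheta$ is required to be a slope; see Remark~\ref{rem:slope}.

\begin{corollary}[Saturation]\label{cor:four}
Consider equal clients with $p\ge N^\eta$ and $Ks^2\le p^{1-\eta}$. Let $K_0=m/(s\Lambda)^2$ and $r=(s\Lambda/m)^\gamma$. Then
\[
\cL\asymp
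\begin{cases}
(Km)^{-\gamma}, & K\le K_0\ell^{-1/\gamma},\\
\ell\,r^2, & K_0\ell^{-1/\gamma}\le K\le K_0,\\
\ell\,(Km)^{-\gamma}, & K_0\le K\le K_0\ell^{1/\gamma},\\
r^2, & K\ge K_0\ell^{1/\gamma}.
\end{cases}
\]
\end{corollary}

This follows by taking $H=[K]$ in \eqref{eq:Rstar}, since $(K_0m)^{-\gamma}=r^2$. The two plateaus have different causes. The floor $r^2$ is the product of two errors that each client must incur: one in its nuisance coefficients, and one in the covariate law of its own tail. The earlier plateau $\ell r^2$ is a selection effect, like frailty in survival analysis. Covariate values whose tails are heavier than estimated become more common as the level rises, which adds a bias of order $r^2$ per unit of level. Beyond $K_0$ clients this drift can be measured and removed.

The next theorem shows that observations below the final threshold are necessary.

\begin{theorem}[Exceedances of one threshold]\label{thm:single}
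Let $p\ge N^\eta$ and $\sum_ks_k^2\le p^{1-\eta}$. Take thresholds $w_k\in[3,N_k]$ and put $n_k=N_k/w_k$. Let $\cP_0\subset\cP$ consist of the laws whose conditional tails are exactly Pareto above $2$ and for which client $k$ expects between $n_k/2$ and $2n_k$ exceedances of $w_k$. Suppose that an interval uses only the pairs $(\bx,y\vee w_k)$ and has coverage $0.95$ on $\cP_0$. Then its maximal expected length over $\cP_0$ is at least
\[
c\,\min\Big\{\min_k\frac{s_k\log p}{n_k},\ \ell^{-6}\Big\}.
\]
\end{theorem}

The usual bias condition restricts the total number of exceedances to order $N^{2\gamma}$. For equal clients with such a common threshold, the pooled rate therefore requires $Ks\log p\le CN^\gamma$. Take $\rho=1$ and bounded $s$, and ignore logarithms. Methods that discard the other responses lose the pooled rate after at most $\sqrt m$ clients, whereas $m$ clients can be used.

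\section{Federated inference with several thresholds}\label{sec:inference}

\subsection{Methods and theoretical properties}

Write $Z=Z(\widehat\bth_k)$ for the observations of client $k$. Fix a final level $L\in[L_k,\ell]$, common to all participating clients. We define three local estimators.

\noindent\textbf{Balanced estimator.}
For a quantity $\xi$ defined on the fourth fold, let $\langle\xi\rangle=e^{L_k}\hE_4[\one\{Z>L_k\}\xi]$. Give each exceedance of the \textit{lower} level $L_k$ a weight $\omega_i$ by solving
\begin{equation}\label{eq:balance}
\min_\omega\ \langle\omega^2\rangle\quad\text{s.t.}\quad\|\langle\omega\bx\rangle-\be_j\|_\infty\le C_\mu r_k/\sqrt{s_k},\qquad\max_i|\omega_i|\le\ell,
\end{equation}
where $C_\mu$ is a sufficiently large constant. Then evaluate the score at the final level:
\begin{equation}\label{eq:B}
\widetilde\vartheta_k^{\,\mathrm B}(L)=\widehat\theta_{kj}-e^L\,\hE_4\big[\omega\,\one\{Z>L\}(Z-L-1)\big],\qquad\widehat\sigma_k^2=\langle\omega^2\rangle .
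\end{equation}
The exceedances of $L$ are nearly a random subsample of those of $L_k$. The weights therefore balance them on average, however few they are.

\noindent\textbf{Extrapolated estimator.}
To remove the drift between the two levels, use the same $\widehat\sigma_k^2$ and
\begin{equation}\label{eq:E}
\widetilde\vartheta_k^{\,\mathrm E}(L)=\widetilde\vartheta_k^{\,\mathrm B}(L)-(L-L_k)\big\{\widetilde\vartheta_k^{\,\mathrm B}(L+1)-\widetilde\vartheta_k^{\,\mathrm B}(L)\big\}.
\end{equation}

\noindent\textbf{Multilevel estimator.}
Let $s_k=p$. With $\gamma_{\mathrm e}$ denoting Euler's constant, define
\[
h_l=e^l(Z-l)_+,\qquad g_l=h_l\{\log(Z-l)+\gamma_{\mathrm e}-1\},\qquad
\bO=\big(e^{L_k}\hE_3[\one\{Z>L_k\}\bx\bx^\T]\big)^{-1},
\]
where $g_l=0$ if $Z\le l$. Up to the Pareto approximation error, $\bde=\widehat\bth_k-\bth_k$ solves the \textit{linear} equation $\E[h_L\bx\bx^\T]\bde=\E[g_L\bx]$. We expand its solution in a Neumann series around $\bO$, and estimate the factors of each product at lower levels.

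Let $J=\lceil2\ell/L_k\rceil$, which is bounded, and let $\pi_0,\dots,\pi_J$ be the Lagrange basis polynomials for the nodes $0,\dots,J$. Let $\cG=\{L,L-1,\dots\}\cap[L_k,\infty)$, with least element $l_0$. For $l\in\cG$, extrapolate from level $l$ to level $L$ by
\[
\bar h_l=\sum_{i=0}^J\pi_i(L-l)h_{l+i},\qquad\bar g_l=\sum_{i=0}^J\pi_i(L-l)g_{l+i}.
\]
Set $\bar h_{l_0-1}=\bar g_{l_0-1}=0$ and form the increments
\[
\bD_l=\one\{l=l_0\}\bI-\bO\bx\bx^\T(\bar h_l-\bar h_{l-1}),\qquad\bb_l=\bO\bx(\bar g_l-\bar g_{l-1}).
\]
Split the fourth fold into $J$ nearly equal parts, with averages $\hE^{(1)},\dots,\hE^{(J)}$. Put $\widehat\sigma_k^2=(\pi^2/3-2)\Omega_{jj}$ and
\begin{equation}\label{eq:M}
\begin{aligned}
\widetilde\vartheta_k^{\,\mathrm M}(L)={}&\widehat\theta_{kj}-\be_j^\T\bO\,\hE_4[g_L\bx]\\
&-\sum_{d=2}^J\ \sum_{\substack{l_1,\dots,l_d\in\cG\\ l_1+\dots+l_d\le L+\rho L_k}}\be_j^\T\,\hE^{(1)}[\bD_{l_1}]\cdots\hE^{(d-1)}[\bD_{l_{d-1}}]\,\hE^{(d)}[\bb_{l_d}].
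\end{aligned}
\end{equation}
Both the size and the variance of a product are controlled by the \textit{sum} of its levels. This is why a single restriction on that sum suffices.

\begin{proposition}[Local estimators]\label{prop:local}
Under Assumption~\ref{as:model}, for each of the three estimators there is a $\sigma$-field $\cF_k$, generated by part of the data of client $k$, for which $\widehat\sigma_k^2$ is measurable. On an event in $\cF_k$ of probability at least $1-CN^{-3}$, we have $c\le\widehat\sigma_k^2\le C$, and the bias and variance given $\cF_k$ are as follows, uniformly in $k$ and $L$.
\begin{center}
\begin{tabular}{lll}
\toprule
Estimator & Bias & Variance\\
\midrule
Balanced & $O(e^{-\rho L}+\ell r_k^2)$ & $\{1+o(1)\}\widehat\sigma_k^2e^L/N_k'$\\
Extrapolated & $O(\ell e^{-\rho L}+r_k^2)$ & $O(\ell^2e^L/N_k)$\\
Multilevel ($s_k=p$) & $O(e^{-\rho L})$ & $\{1+o(1)\}\widehat\sigma_k^2e^L/N_k'$\\
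\bottomrule
\end{tabular}
\end{center}
\end{proposition}

As in \citet{geng2026}, the server combines a set $H$ of clients with inverse-variance weights:
\begin{equation}\label{eq:agg}
\widetilde\vartheta=\sum_{k\in H}v_k\widetilde\vartheta_k(L),\qquad
v_k=\frac{N_k'/\widehat\sigma_k^2}{\sum_{i\in H}N_i'/\widehat\sigma_i^2},\qquad
\widehat V=\frac{e^L}{\sum_{i\in H}N_i'/\widehat\sigma_i^2}.
\end{equation}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Take $H=[K]$ and $L=\log(N/n)$, where $\ell^2\ll n\ll N^{2\gamma}$. Use either the balanced estimator, assuming $\sqrt n\,\ell\max_kr_k^2\to0$, or the multilevel estimator, assuming the conditions of Theorem~\ref{thm:dense}. Then, uniformly over $\cP$,
\[
\widehat V^{-1/2}(\widetilde\vartheta-\vartheta)\overset{d}{\rightarrow}\mathcal N(0,1).
\]
With probability tending to one, $\widehat V\asymp1/n$. On the same event, writing $\bG_k=\E\{c_k(\bx)\bx\bx^\T\}$, we have $\widehat\sigma_k^2\le(\bG_k^{-1})_{jj}+o(1)$ for the balanced estimator and $\widehat\sigma_k^2=(\pi^2/3-2)(\bG_k^{-1})_{jj}+o(1)$ for the multilevel estimator.
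\end{theorem}

The number $n$ is the order of the total count of final exceedances, and it may be much smaller than $K$. To first order, $e^{-L}\bG_k$ is the information per observation in the exceedance likelihood at level $L$. Hence, up to the factor $1/(1-3f)$, the balanced estimator is as precise as inverse-variance pooling of fixed-dimensional likelihood estimators. The multilevel estimator pays a further factor $\pi^2/3-2\approx1.29$ in variance.

\begin{remark}
\citet{geng2026} assume both sparsity and a bounded $\ell_1$ norm. For equal clients, the bound $\|\bth_k\|_1\le C$ alone implies Assumption~\ref{as:model}(iii) with $s=p\wedge\lceil m^{2\rho/(4\rho+1)}\rceil$. The balanced estimator is then asymptotically normal without any sparsity, provided that $K\le m^{1/(4\rho+1)}N^{-\eta}$.
\end{remark}

\subsection{Federated inference algorithm}

Algorithm~\ref{alg} summarizes the procedure. Each client uploads two numbers. Its work consists of convex programs and, for \eqref{eq:M}, one matrix inversion and a polylogarithmic number of matrix products.

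\begin{algorithm}[ht]
\caption{Federated inference with several thresholds}\label{alg}
\KwIn{Local data; $\rho$ and the pairs $(N_k,s_k)$, known to the server.}
\textbf{Server:} if $p\le N^{-\eta}\min_kN_k$, set $s_k=p$, $H=[K]$ and choose \eqref{eq:M}. Otherwise take $H$ attaining \eqref{eq:Rstar}, and choose \eqref{eq:B} if $r_H^2\le N_H^{-\gamma}$ and \eqref{eq:E} if not\;
\textbf{Server:} announce this choice, $N$, and $L=(\log N_H)/(2\rho+1)$\;
\textbf{Clients $k\in H$:} compute \eqref{eq:pilot0}, \eqref{eq:pilot} and the chosen estimator; upload $(\widetilde\vartheta_k,\widehat\sigma_k^2)$\;
\KwOut{$\widetilde\vartheta$ from \eqref{eq:agg}. For a normal interval, use instead the set $H$ and level $L$ of Theorem~\ref{thm:clt}.}
\end{algorithm}

The clients sharing $\vartheta$ need not be known in advance. Suppose that distinct values of $\theta_{kj}$ differ by more than $4C\max_kr_k$, with $C$ as in Proposition~\ref{prop:pilot}. Joining clients whose values $\widehat\theta_{kj}$ differ by at most half this amount recovers the groups with probability tending to one. The algorithm can then be run within each group.

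\section{Conclusion and discussion}\label{sec:conclusion}

The value of federation for a shared tail coefficient is decided by comparing $\min(Ks^2,p)$ with the raw local sample size. Below this boundary, client-specific nuisance coefficients cost nothing in rate. Above it, no method retains the pooled rate. Reaching the boundary requires observations that a single high threshold would discard.

Several questions remain. In the range $m<p<Ks^2$ we prove that the pooled rate fails, but our upper and lower bounds do not match. The procedures use $\rho$, the sparsity bounds and the constants of the class, and we have not studied data-driven tuning or finite-sample performance. Finally, our lower bounds allow the nuisance coefficients to differ across clients. Faster rates may be possible if these coefficients are also shared by large groups.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
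\section*{Supplementary material}

\section{Auxiliary lemmas}

In Sections S.1--S.3 we consider one client and drop the index $k$. Write $m=N_k$, $L_-=L_k$ and $q=e^{-L_-}$. Assumption~\ref{as:regime} gives
\[
r\le N^{-c},\qquad L_-\asymp\ell,\qquad mqr^2=s\Lambda .
\]
Thus any positive power of $r$ times any power of $\Lambda$ tends to zero. An event is \textit{likely} if it has probability at least $1-CN^{-3}$. A quantity is \textit{negligible} if it is $O(N^{-A})$ for every $A$.

Let $V=\alpha(\bx)T$ and $S(v\mid\bx)=\bbP(V>v\mid\bx)$. For $v\ge0$,
\begin{equation}\label{eq:S}
S(v\mid\bx)=c(\bx)e^{-v}\{1+O(e^{-\rho v})\},\qquad ce^{-v}\le S(v\mid\bx)\le Ce^{-v}.
\end{equation}
The lower bound follows from the expansion for large $v$, and then from monotonicity for all $v$. By Assumption~\ref{as:model}(ii) and the Paley--Zygmund inequality, there is $c_1\in(0,1)$ with
\begin{equation}\label{eq:small}
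\bbP(|\bx^\T\bh|\ge c_1\|\bh\|_2)\ge2c_1\quad\text{for all }\bh .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $q'\in\{1,q\}$, and let $\hE$ be the average over one fold.\\
(a) Let $\boldsymbol\xi$ be a function of one observation with at most $p$ coordinates, each satisfying $\E|\xi_i|^d\le q'(Cd)^{3d}$ for all integers $d\ge2$. Then it is likely that $\|(\hE-\E)\boldsymbol\xi\|_\infty\le C\sqrt{q'\Lambda/m}$.\\
(b) Let $I$ be an indicator such that $I\bx$ satisfies the condition in (a). Let $\varphi$ be a function, depending on the observation, with $\varphi(0)=0$ and Lipschitz constant at most $AI$. For fixed $A$ and $R$, it is likely that
\[
\sup_{\|\bh\|_1\le R}|(\hE-\E)\varphi(\bx^\T\bh)|\le CAR\sqrt{q'\Lambda/m}.
\]
\end{lemma}

\begin{proof}
Take $d=\lceil3\Lambda\rceil$. For independent centred variables, Rosenthal's inequality in the form of \citet[Theorem 4.1]{pinelis1994} gives
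\[
\Big\|\sum X_i\Big\|_{L^d}\le C\Big\{\Big(d\sum\E X_i^2\Big)^{1/2}+d\Big(\sum\E|X_i|^d\Big)^{1/d}\Big\}.
\]
Each coordinate of the centred sum therefore has $L^d$ norm at most $C(\sqrt{dmq'}+d^4)$. This is at most $C\sqrt{\Lambda mq'}$, because $mq'\ge r^{-2}$. Taking the maximum over coordinates costs a factor $p^{1/d}\le e$. Markov's inequality proves (a), with failure probability $e^{-d}\le N^{-3}$.

For (b), symmetrization and the contraction inequality \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991} bound the $L^d$ norm of the supremum by $4AR$ times that of $\|\hE[\varepsilon I\bx]\|_\infty$, where the $\varepsilon_i$ are independent random signs. The argument for (a) applies to this vector.
\end{proof}

Note that $q^{-1}\sqrt{q\Lambda/m}=r/\sqrt s$. If $z=\bx^\T\bh$ with $\|\bh\|_2\le C/L_-$, then $e^{-z}\ge1-z$ gives
\begin{equation}\label{eq:tilt}
\exp(-L_-e^{-z})\le qe^{L_-z},
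\end{equation}
and $e^{L_-z}$ has bounded moments of every fixed order. By \eqref{eq:S} and Cauchy--Schwarz, the product of $\one\{V>L_-e^{-z}\}$ and at most six linear forms in $\bx$ of bounded norm satisfies the moment condition with $q'=q$.

\begin{lemma}\label{lem:exp}
Let $Z=Ve^z$, where $z$ is a function of $\bx$, and put $\zeta=1-e^{-z}$. Let $\varphi$ be a fixed, locally absolutely continuous function on $[0,\infty)$ with $\int_0^\infty|\varphi'(u)|e^{-u/2}du<\infty$. Let $U$ be standard exponential. Uniformly over $|z|\le r\ell$ and $0\le l\le2\ell$,
\[
e^l\,\E[\varphi(Z-l)\one\{Z>l\}\mid\bx]=c(\bx)e^{l\zeta}\,\E_U\varphi(e^zU)+O(e^{-\rho l}).
\]
\end{lemma}

\begin{proof}
The conditional expectation equals
\[
\varphi(0)S(le^{-z}\mid\bx)+\int_0^\infty\varphi'(u)S\big((l+u)e^{-z}\mid\bx\big)\,du .
\]
Insert the expansion \eqref{eq:S}, and use $l\zeta=o(1)$ in the remainder.
\end{proof}

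\section{Proof of Proposition~\ref{prop:pilot}}

Let $\bth$ be the true vector. Assumption~\ref{as:model}(iii) gives
\begin{equation}\label{eq:l1}
\|\bth+\bh\|_1-\|\bth\|_1\ge\|\bh\|_1-2\sqrt s(\|\bh\|_2+r).
\end{equation}
In each step, $\Phi(\bh)$ denotes the penalized objective at $\bth+\bh$ minus its value at $\bth$. This function is convex and vanishes at zero. If it is positive on the boundary of a compact convex neighbourhood of zero, then minimizers exist and all of them lie in that neighbourhood.

\textit{Step 1: the threshold function.}
Put $L_0=L_-/4$ and $q_0=e^{-L_0}$. The loss difference in \eqref{eq:pilot0} is a $1$-Lipschitz function of $z=\bx^\T\bh$. Its conditional mean is
\[
\int_0^z\{S(L_0e^{-u}\mid\bx)-q_0\}\,du .
\]
By \eqref{eq:S}, there is a constant $u_0$ such that $S(L_0e^{-u}\mid\bx)$ is at least $2q_0$ for $u\ge u_0/L_0$, at most $q_0/2$ for $u\le-u_0/L_0$, and at most $Cq_0$ in between. The conditional mean is therefore at least $q_0(|z|/2-C/L_0)$. By \eqref{eq:small}, its expectation is at least $q_0(c\|\bh\|_2-C/L_0)$.

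Fix $t_0$ and consider the set $\{\|\bh\|_2\le t_0/L_0,\ \|\bh\|_1\le t_0\sqrt s\}$. By Lemma~\ref{lem:conc}(b), it is likely that the sampling error on this set is at most $Ct_0\sqrt{s\Lambda/m}\le Ct_0q_0^2=o(q_0/L_0)$. Together with \eqref{eq:l1}, this gives
\[
\Phi(\bh)\ge\frac{q_0}{L_0}\Big\{cL_0\|\bh\|_2+\frac{\|\bh\|_1}{\sqrt s}-C\Big\},
\]
with $c,C$ independent of $t_0$. For large $t_0$ the right side is positive on the boundary. Hence it is likely that $\|\bth^\circ-\bth\|_2\le C/L_-$.

\textit{Step 2: the likelihood fit.}
Condition on such a $\bth^\circ$. Put
\[
z^\circ=\bx^\T(\bth^\circ-\bth),\qquad v=L_-e^{-z^\circ},\qquad I=\one\{V>v\},\qquad E=(V-v)_+ .
\]
With $z=\bx^\T\bh$, the loss difference in \eqref{eq:pilot} is
\begin{equation}\label{eq:loss}
q^{-1}\hE_2[(E-I)z]+q^{-1}\hE_2[E(e^z-1-z)].
\end{equation}
By \eqref{eq:S} and \eqref{eq:tilt},
\[
|\E(E-I\mid\bx)|\le Ce^{-(1+\rho)v}\le Cqr\,e^{(1+\rho)L_-z^\circ},\qquad
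\E(|E-I|^d\mid\bx)\le Cd!\,qe^{L_-z^\circ}.
\]
Apply Lemma~\ref{lem:conc}(a) to $(E-I)\bx$. It is likely that the first term of \eqref{eq:loss} is at least $-Cr\|\bh\|_2-C_0r\|\bh\|_1/\sqrt s$ for all $\bh$, where $C_0$ is a constant.

Now consider the set $\{\|\bh\|_2\le t_0r,\ \|\bh\|_1\le t_0\sqrt s\,r\}$. Since $e^z-1-z\ge(z^2\wedge1)/3$, the second term of \eqref{eq:loss} is at least
\[
(3q)^{-1}\hE_2\big[\one\{V>v+1\}\,(z^2\wedge t_0^2r^2)\big].
\]
Choose $C_1$ with $\bbP(L_-|z^\circ|>C_1)\le c_1$. On $\{L_-|z^\circ|\le C_1\}$ we have $S(v+1\mid\bx)\ge cq$. By \eqref{eq:small}, the last display has expectation at least $c\|\bh\|_2^2$. By Lemma~\ref{lem:conc}(b), it is likely that its sampling error on the set is at most $Ct_0^2r^3=o(r^2)$.

Take $C_\lambda\ge C_0+1$. Using \eqref{eq:l1}, and absorbing the terms in $r\|\bh\|_2$ into the quadratic term, we obtain
\[
\Phi(\bh)\ge c\|\bh\|_2^2+r\|\bh\|_1/\sqrt s-Cr^2,
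\]
with $c,C$ independent of $t_0$. This is positive on the boundary for large $t_0$. \qed

\section{Proof of Proposition~\ref{prop:local}}

Condition on a pilot that satisfies Proposition~\ref{prop:pilot}. Put $\bde=\widehat\bth-\bth$, $z=\bx^\T\bde$ and $\zeta=1-e^{-z}$, so that $Z=Ve^z$.

The event $\{|z|>r\ell\}$ has probability at most $2e^{-c\ell^2}$. Every integrand below is bounded by a fixed power of $N$ times a polynomial in $Ve^z$ and in the absolute values of linear forms in $\bx$ of bounded norm. By Cauchy--Schwarz, this event contributes a negligible amount to each expectation. We may therefore apply Lemma~\ref{lem:exp} inside expectations.

The eigenvalues of $\bG=\E\{c(\bx)\bx\bx^\T\}$ lie in $[c,C]$. Lemma~\ref{lem:exp} with $\varphi=1$ shows that
\begin{equation}\label{eq:Gt}
\widetilde\bG=q^{-1}\E[\one\{Z>L_-\}\bx\bx^\T]\quad\text{satisfies}\quad\|\widetilde\bG-\bG\|\le Cr\ell^2 .
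\end{equation}

\subsection*{The balanced and extrapolated estimators}

Let $\cF$ be generated by the first two folds, together with the covariates and the indicators $\one\{Z_i>L_-\}$ of the fourth fold. The weights are $\cF$-measurable. Given $\cF$, the values $Z_i$ exceeding $L_-$ are independent, and each has the law of $Z$ given $\bx_i$ and $Z>L_-$.

\textit{The weights.}
Let $\bu=\widetilde\bG^{-1}\be_j$. By Lemma~\ref{lem:conc}(a) and sub-Gaussian tails, it is likely that the weights $\bu^\T\bx_i$ are feasible in \eqref{eq:balance}, and that
\[
\langle(\bu^\T\bx)^2\rangle=(\bG^{-1})_{jj}+o(1),\qquad\langle1+x_j^2+(z/r)^6\rangle\le C,\qquad\max_i|z_i|\le r\ell .
\]
These events belong to $\cF$, and we work on their intersection. Optimality gives $\widehat\sigma^2\le(\bG^{-1})_{jj}+o(1)$. Feasibility gives $1/2\le\langle\omega x_j\rangle\le C\widehat\sigma$. Cauchy--Schwarz and the balancing constraint give
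\begin{equation}\label{eq:bal}
\langle|\omega||z|^d\rangle\le Cr^d\quad(d=0,1,2,3),\qquad
|\langle\omega z\rangle-\delta_j|\le\frac{C_\mu r}{\sqrt s}\|\bde\|_1\le Cr^2 .
\end{equation}

\textit{The bias.}
Let $L_-\le l\le\ell+1$, $\Delta=l-L_-$ and $\psi_i=\one\{Z_i>l\}(Z_i-l-1)$. By Lemma~\ref{lem:exp},
\[
q^{-1}\bbP(Z_i>L_-\mid\bx_i)=c(\bx_i)e^{L_-\zeta_i}(1+\epsilon_i),
\]
where $\epsilon_i=O(r)$ does not depend on $l$. Apply the lemma again with $\varphi(u)=u-1$. For each exceedance of $L_-$,
\begin{align*}
e^\Delta\E(\psi_i\mid\cF)&=\frac{e^{\Delta\zeta_i}(e^{z_i}-1)}{1+\epsilon_i}+O(e^{-\rho l})\\
&=\frac{e^{z_i}-1}{1+\epsilon_i}+\Delta z_i^2+O\big(\ell^2|z_i|^3+\ell rz_i^2+e^{-\rho l}\big).
\end{align*}
The first term on the last line does not depend on $l$, and it equals $z_i+O(z_i^2+r|z_i|)$. Multiply by $\omega_i$, average, and use \eqref{eq:bal}. This yields
\begin{equation}\label{eq:drift}
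\E\{\widetilde\vartheta^{\,\mathrm B}(l)\mid\cF\}-\vartheta=\beta_0+\beta_1(l-L_-)+O(\ell^2r^3+e^{-\rho l}),
\end{equation}
where $\beta_0$ and $\beta_1=-\langle\omega z^2\rangle$ do not depend on $l$, and $|\beta_0|+|\beta_1|\le Cr^2$. Taking $l=L$ gives the bias of the balanced estimator. In \eqref{eq:E} the term in $\beta_1$ cancels, leaving $\beta_0+O(\ell^3r^3+\ell e^{-\rho L})=O(r^2+\ell e^{-\rho L})$.

\textit{The variance.}
Lemma~\ref{lem:exp} with $\varphi(u)=(u-1)^2$ and $\varphi(u)=|u-1|^3$ gives
\begin{equation}\label{eq:mom}
\mathrm{Var}(\psi_i\mid\cF)=\{1+o(1)\}e^{-\Delta},\qquad\E(|\psi_i|^3\mid\cF)\le Ce^{-\Delta}.
\end{equation}
Thus $\widetilde\vartheta^{\,\mathrm B}(l)$ has conditional variance $\{1+o(1)\}\widehat\sigma^2e^l/N_k'$. The variance bound for \eqref{eq:E} follows, since its coefficients are $O(\ell)$.

\subsection*{The multilevel estimator}

Here $s=p$, and $\cF$ is generated by the first three folds.

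\textit{The matrix $\bO$.}
For a unit vector $\bu$, \eqref{eq:tilt} gives $\E[\one\{Z>L_-\}(\bu^\T\bx)^{2d}]\le qC^dd!$. By Bernstein's inequality, for $0<t\le1$,
\[
\bbP\Big(\big|q^{-1}(\hE_3-\E)[\one\{Z>L_-\}(\bu^\T\bx)^2]\big|>t\Big)\le2e^{-cmqt^2}.
\]
Take $t=Cr$, recall that $mqr^2=p\Lambda$, and use a $1/4$-net of the sphere with at most $9^p$ points. It is then likely that $\|\bO^{-1}-\widetilde\bG\|\le Cr$. By \eqref{eq:Gt}, $\|\bO-\bG^{-1}\|\le Cr\ell^2$. From now on, expectations are conditional on $\cF$ and we work on this event.

\textit{The linear equation.}
Let $\varphi_0(u)=u(\log u+\gamma_{\mathrm e}-1)$. Since $\E(U\log U)=1-\gamma_{\mathrm e}$, we have $\E_U\varphi_0(e^zU)=ze^z$. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:hg}
\begin{gathered}
\E(h_l\mid\bx)=c(\bx)e^{z+l\zeta}+O(e^{-\rho l}),\qquad
\E(g_l\mid\bx)=z\,c(\bx)e^{z+l\zeta}+O(e^{-\rho l}),\\
\E(h_l^2+g_l^2\mid\bx)\le Ce^l .
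\end{gathered}
\end{equation}
Put $\bA=\E[h_L\bx\bx^\T]$ and $\bb=\E[g_L\bx]$. Testing against unit vectors, we find
\[
\|\bb-\bA\bde\|_2\le Ce^{-\rho L},\qquad\|\bb\|_2\le Cr,\qquad\|\bA-\bG\|+\|\bI-\bO\bA\|\le Cr\ell^2 .
\]
The choice of $J$ ensures that $(Cr\ell^2)^J\le r^{J/2}\le N^{-\rho}\le e^{-\rho L}$. The identity
$\bA^{-1}=\sum_{d=1}^J(\bI-\bO\bA)^{d-1}\bO+(\bI-\bO\bA)^J\bA^{-1}$ therefore gives
\begin{equation}\label{eq:neumann}
\delta_j=\sum_{d=1}^J\be_j^\T(\bI-\bO\bA)^{d-1}\bO\bb+O(e^{-\rho L}).
\end{equation}

\textit{The increments.}
For $0\le\Delta\le\ell$ we have $|\pi_i(\Delta)|\le C\ell^J$. For $|z|\le r\ell$, the Lagrange remainder formula gives
\[
\Big|\sum_{i=0}^J\pi_i(\Delta)e^{i\zeta}-e^{\Delta\zeta}\Big|\le C(\ell|\zeta|)^{J+1}\le Ce^{-\rho L}.
\]
By \eqref{eq:hg}, the conditional means of $\bar h_l-h_L$ and $\bar g_l-g_L$ given $\bx$ are $O(\ell^Je^{-\rho l})$. Moreover, $\bar h_L=h_L$ and $\bar g_L=g_L$. Hence
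\begin{equation}\label{eq:incr}
\sum_{l\in\cG}\E\bD_l=\bI-\bO\bA,\qquad\sum_{l\in\cG}\E\bb_l=\bO\bb,\qquad\|\E\bD_l\|+\|\E\bb_l\|_2\le\ell^Ce^{-\rho l}.
\end{equation}
For $l=l_0$, the last bound uses $e^{-\rho l_0}\asymp r$ and the bounds on $\bI-\bO\bA$ and $\bb$. For unit vectors $\bu,\bu'$, the second moments in \eqref{eq:hg} give
\begin{equation}\label{eq:second}
\mathrm{Var}(\bu^\T\bD_l\bu')+\mathrm{Var}(\bu^\T\bb_l)\le\ell^Ce^l,\qquad
\E\|(\bD_l-\E\bD_l)^\T\bu\|_2^2\le\ell^Cpe^l .
\end{equation}

\textit{The bias.}
The factors of each product in \eqref{eq:M} are independent. Without the restriction on $l_1+\dots+l_d$, the total amount subtracted from $\widehat\theta_j$ would, by \eqref{eq:incr}, have the sum in \eqref{eq:neumann} as its mean. At most $\ell^C$ products are omitted. Each has mean at most
\[
\ell^Ce^{-\rho(l_1+\dots+l_d)}\le\ell^Cr^\rho e^{-\rho L}
\]
in absolute value. The bias is therefore $O(e^{-\rho L})$.

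\textit{The variance.}
In a retained product, write each factor as its mean plus a centred part, and expand. Consider the term whose centred factors are indexed by a nonempty set $\cS\subset[d]$.

Multiply from the left, using independence and \eqref{eq:second}. Each centred factor other than the last multiplies the expected squared norm of the current row vector by at most $\ell^Cpe^{l_i}/m$. The last centred factor is either the final vector or is followed by a deterministic vector, so it contributes only $\ell^Ce^{l_i}/m$. Each mean factor contributes at most $\ell^Cr^2$.

We have $p/m\le r^2$ and $\exp(\sum_il_i)\le e^L/r$. The second moment of the term is thus at most
\[
\ell^C\,\frac{e^L}{rm}\Big(\frac pm\Big)^{|\cS|-1}r^{2(d-|\cS|)}\le\ell^Cr^{2d-3}\,\frac{e^L}m\le\ell^Cr\,\frac{e^L}m .
\]
There are at most $\ell^C$ such terms. Hence the second line of \eqref{eq:M} has variance $o(e^L/m)$.

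Finally, the logarithm of a Gamma$(3,1)$ variable has mean $3/2-\gamma_{\mathrm e}$ and variance $\pi^2/6-5/4$. It follows that $\E\varphi_0(U)^2=2(1/4+\pi^2/6-5/4)=\pi^2/3-2$. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:momM}
\mathrm{Var}(\be_j^\T\bO\bx\,g_L)=e^L\{(\pi^2/3-2)(\bG^{-1})_{jj}+o(1)\},\qquad\E|\be_j^\T\bO\bx\,g_L|^3\le Ce^{2L}.
\end{equation}
This proves the variance formula. \qed

\section{Proofs of the upper bounds and of Theorem~\ref{thm:clt}}

Since $K\le N$, the events of Proposition~\ref{prop:local} hold for all clients with probability $1-O(N^{-2})$. Condition on all the $\cF_k$ and work on these events. The local estimators are then independent, and $v_k\asymp N_k/N_H$. The bias of $\widetilde\vartheta$ is bounded by the largest local bias. Its variance is $O(\ell^2e^L/N_H)$ for the extrapolated estimator, and $\{1+o(1)\}\widehat V\asymp e^L/N_H$ for the other two.

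At $L=(\log N_H)/(2\rho+1)$, we have $L_k\le L\le\ell$ for $k\in H$, and
\[
e^{-\rho L}=(e^L/N_H)^{1/2}=N_H^{-\gamma}.
\]
By Chebyshev's inequality, the three estimators give $95\%$ intervals of respective lengths
\[
C(N_H^{-\gamma}+\ell r_H^2),\qquad C(\ell N_H^{-\gamma}+r_H^2),\qquad CN_H^{-\gamma}.
\]
This proves the upper bounds in Theorems~\ref{thm:dense} and~\ref{thm:sparse}.

For the upper bound in Theorem~\ref{thm:boundary}(1), suppose first that $p\le mN^{-\eta}$. Then enlarge $s$ to $p$ and use Theorem~\ref{thm:dense}. If instead $Ks^2\le mN^{-\eta}$, then $\ell r^2=\ell N^{-\gamma}(Ks^2\Lambda^2/m)^\gamma=o(N^{-\gamma})$, and Theorem~\ref{thm:sparse} applies.

In Theorem~\ref{thm:clt}, the condition $n\ll N^{2\gamma}$ gives $L\ge L_k$ and $\sqrt n\,e^{-\rho L}\to0$. The bias is therefore $o(n^{-1/2})$. For the balanced estimator, the centred statistic is a sum of independent terms. By \eqref{eq:mom} and $|\omega_i|\le\ell$, their third absolute moments sum to at most $C\ell n^{-2}$. For the multilevel estimator, the higher-order terms have aggregate variance $o(1/n)$. By \eqref{eq:momM}, the third absolute moments of its first-order terms sum to at most $Cn^{-2}$. In both cases the Lyapunov ratio is $O(\ell/\sqrt n)=o(1)$, uniformly over $\cP$, and the normal limit follows. The statements about $\widehat\sigma_k^2$ were proved in Section S.3. \qed

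\section{Proofs of the lower bounds}

We construct two priors on $\cP$, one with $\vartheta=0$ and one with $\vartheta=\tau$, under which the laws of the data are within total variation distance $1/2$. Under the first prior, a $95\%$ interval then contains both $0$ and $\tau$ with probability at least $0.4$. Hence $\cL\ge0.4\tau$.

Relabel the coordinates so that $j=1$. Take $\bx=(1,\bz^\T)^\T$ with $\bz\sim\mathcal N(\mathbf 0,\bI_{p-1})$, which satisfies Assumption~\ref{as:model}(ii). We specify the law of $T\ge0$ given $\bx$, and set $y=e^T$. The priors are independent across clients. Until the final step we consider one client, of size $m$.

\subsection*{Hiding a sparse direction}

Let $1\le s'\le s-1$. Choose a set $\cS$ of $s'$ coordinates of $\bz$ and a sign $\varsigma$, uniformly and independently. Put
\[
W=\varsigma\sum_{i\in\cS}z_i/\sqrt{s'}.
\]
Suppose that a response $T$ depends on $\bz$ only through $W$, by a fixed kernel. Let $g(t,w)$ be the density of $(T,W)$ with respect to the product of its marginals. Split $g-1$ into its odd and even parts in $w$, and let $I_{\mathrm o}$ and $I_{\mathrm e}$ be their second moments under that product.

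Let $\bar P$ be the law of $m$ observations, averaged over $(\cS,\varsigma)$. Let $Q$ be the law of $m$ observations in which $\bz$ and $T$ are independent, with the same marginals.

\begin{lemma}\label{lem:hide}
If $m(I_{\mathrm o}\vee I_{\mathrm e})\le us'$, then
\begin{equation}\label{eq:hide1}
1+\chi^2(\bar P,Q)\le\exp(2e^{2u}s'^2/p).
\end{equation}
If, in addition, $u\le1$, $mI_{\mathrm e}\le u^2s'$ and $s'^2\le4p$, then
\begin{equation}\label{eq:hide2}
\chi^2(\bar P,Q)\le Cu^2s'^2/p .
\end{equation}
\end{lemma}

\begin{proof}
Take two independent draws from the prior, and let $\nu$ be the size of the overlap of their supports. The corresponding variables $W,W'$ have correlation $\pm\nu/s'$, with a uniform sign. Orthonormal Hermite polynomials satisfy $\E H_d(W)H_{d'}(W')=\one\{d=d'\}(\pm\nu/s')^d$. Expanding $g(t,\cdot)$, whose mean is one, gives
\[
\E_Q\,g(T,W)g(T,W')=1+A_{\mathrm e}\pm A_{\mathrm o},\qquad 0\le A_{\mathrm e}\le\frac{\nu I_{\mathrm e}}{s'},\quad0\le A_{\mathrm o}\le\frac{\nu I_{\mathrm o}}{s'}.
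\]
The left side is nonnegative, and $1+\chi^2$ is the average of its $m$-th power. Hence
\[
1+\chi^2\le\E\big[e^{mI_{\mathrm e}\nu/s'}\cosh(u\nu)\big].
\]
For $\lambda\ge0$, the moment generating function of the hypergeometric variable $\nu$ is at most that of the corresponding binomial \citep[Theorem 4]{hoeffding1963}. Thus $\E e^{\lambda\nu}\le\exp(2e^\lambda s'^2/p)$, and \eqref{eq:hide1} follows with $\lambda=2u$.

The function $e^{u^2\nu}\cosh(u\nu)$ is a power series in $u^2$ with nonnegative coefficients. For $u\le1$ it is therefore at most $1+u^2(e^{2\nu}-1)$. This gives \eqref{eq:hide2}.
\end{proof}

\subsection*{A family of tails}

Put $t_*=2\ell$, and let $\bar w$ be $w$ clipped to $[-\ell^{3/4},\ell^{3/4}]$. We define \textit{ideal} models that depend on $W$ through $\bar W$. The \textit{actual} model agrees with the ideal one on $\{|W|\le\ell^{3/4}\}$, and elsewhere has $\bbP(T>t\mid\bx)=e^{-\alpha(\bx)t}$.

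In every model below, the probability that some observation has $|W|>\ell^{3/4}$ or $T\ge t_*$ is $O(1/N)$. It therefore suffices to compare ideal models, with $T$ replaced by $T\wedge t_*$.

Let $N^{-\gamma}\ell^{-2}\le a^2\le N^{-c}$, $0\le\tau'\le Ca^2\ell$ and $\iota\in\{0,1\}$. The coefficient vector is defined by $\bx^\T\bth=\tau'+aW$. It has at most $s$ nonzero entries, and $\vartheta=\tau'$. For a large constant $M$, define three levels by
\[
e^{-\rho L'}=Ma,\qquad e^{-\rho L^\circ}=a^2\ell^5,\qquad e^{-\rho L''}=Ma^2 .
\]
They satisfy $c\ell\le L'<L^\circ<L''<t_*$. For $t\in[0,t_*]$, put
\begin{equation}\label{eq:P}
\alpha(w)=e^{\tau'+a\bar w},\qquad P(t,w)=-\{\alpha(w)-1\}(t-L')-\iota(a\bar w+a^2/2).
\end{equation}
Then $e^{-t+P(t,w)}$ is a multiple of $e^{-\alpha(w)t}$, which corresponds to an exact Pareto tail.

Write $e^P=1+G_{\mathrm o}+G_{\mathrm e}$, where $G_{\mathrm o}$ is odd and $G_{\mathrm e}$ is even in $w$. Taylor's formula gives
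\begin{equation}\label{eq:G}
|G_{\mathrm o}|+|\partial_tG_{\mathrm o}|\le Ca(1+|\bar w|)(1+|t-L'|),\qquad|G_{\mathrm e}|+|\partial_tG_{\mathrm e}|\le Ca^2\ell^4 .
\end{equation}
We suppress each part at the low levels where the tail condition permits it. With $\phi(u)=1\wedge(1+u)_+$, define
\[
R(t,w)=1+\phi(t-L'+|\bar w|)\,G_{\mathrm o}(t,w)+\phi(t-L^\circ)\,G_{\mathrm e}(t,w).
\]
Then $R(0,w)=1$, and $R=e^P$ for $t\ge L^\circ$.

The first cutoff differs from one only if $L'-t>|\bar w|$. There,
\[
|G_{\mathrm o}|\le Ca(1+L'-t)^2\le Cae^{\rho(L'-t)}=(C/M)e^{-\rho t}.
\]
The second cutoff differs from one only if $t<L^\circ$, and there $|G_{\mathrm e}|\le(C/\ell)e^{-\rho t}$. Consequently
\begin{equation}\label{eq:R}
|R-e^P|\le(C/M)e^{-\rho t}.
\end{equation}
In every expression $C/M$, the constant $C$ does not depend on $M$.

Call a Lipschitz function $d$ on $[0,t_*]$ \textit{admissible} if
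\[
d(0)=0,\qquad\sup|d'|=o(1/\ell),\qquad|d(t)-d(t_*)|\le(C/M)e^{-\rho t}.
\]
The ideal model with parameters $(\tau',\iota,d)$ is
\[
\bbP(T>t\mid W=w)=e^{-t+d(t)}R(t,w)\quad(0\le t\le t_*),
\]
continued with constant hazard $\alpha(w)$ after $t_*$. Its hazard is $1+o(1)$, so it is a probability law.

To check the tail condition, set
\[
c(w)=\exp\big[\{\alpha(w)-1\}L'-\iota(a\bar w+a^2/2)+d(t_*)\big]=1+o(1).
\]
The ratio of the survival function to $c(w)e^{-\alpha(w)t}$ is $e^{d(t)-d(t_*)}Re^{-P}$ before $t_*$, and one afterwards. Fix $M$ large. By \eqref{eq:R}, this ratio differs from one on $[0,t_*]$ by at most $e^{-\rho t}\le2e^{-\rho\alpha(w)t}$. Thus the actual model satisfies Assumption~\ref{as:model}.

Put $F(t)=\E e^{P(t,W)}$ and
\[
\bar R(t)=\E R(t,W)=1+\phi(t-L^\circ)\{F(t)-1\}.
\]
The marginal survival function of $T$ is $e^{-t+d(t)}\bar R(t)$, and $|\bar R'|\le Ca^2\ell^4$. For the response $T\wedge t_*$, the density in Lemma~\ref{lem:hide} is
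\[
g=\frac{(1-d')R-\partial_tR}{(1-d')\bar R-\bar R'}\quad(t<t_*),\qquad g=\frac R{\bar R}\quad(t=t_*).
\]
The denominators are $1+o(1)$. By \eqref{eq:G}, the odd and even parts of $g-1$ are bounded respectively by
\[
Ca(1+|w|)(1+|t-L'|)\one\{t\ge L'-1-|w|\}\quad\text{and}\quad Ca^2\ell^4\one\{t\ge L^\circ-1\}.
\]
The marginal density of $T$ is at most $2e^{-t}$ on $[0,t_*)$, and the atom at $t_*$ has mass at most $2e^{-t_*}$. Since $1/\gamma=2+1/\rho$, integration gives
\[
I_{\mathrm o}\le Ca^2e^{-L'}\,\E\{(1+|W|)^4e^{|W|}\}\le Ca^{1/\gamma},\qquad I_{\mathrm e}\le Ca^4\ell^8e^{-L^\circ}\le\ell^Ca^{2/\gamma}.
\]
Hence Lemma~\ref{lem:hide} applies with
\begin{equation}\label{eq:u}
u=Cma^{1/\gamma}/s'.
\end{equation}
The further condition $mI_{\mathrm e}\le u^2s'$ also holds, because $\ell^Cs'/m\to0$.

\subsection*{Three ways to shift the shared coefficient}

Each construction gives one model with $\vartheta=0$ and one with $\vartheta=\tau$. Its \textit{cost} is the Kullback--Leibler divergence of the second marginal law of $T\wedge t_*$ from the first. Throughout, $\tau$ lies between a constant multiple of $N^{-\gamma}$ and $N^{-c}$.

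\textit{Construction A, with cost at most $C\tau^{1/\gamma}$.}
In both models $T$ is independent of $\bx$. In the first it is standard exponential. In the second its hazard is $1$ up to the level $L_\tau$ defined by $e^{-\rho L_\tau}=M\tau$, and $e^\tau$ afterwards. The second log-survival function differs from its linear asymptote by
\[
(e^\tau-1)(L_\tau-t)_+\le(C/M)e^{-\rho t},
\]
and $\tau L_\tau=o(1)$. Assumption~\ref{as:model} follows as above. The cost is at most $C\tau^2e^{-L_\tau}\le C\tau^{1/\gamma}$.

\textit{Construction B, with $a^2\asymp\tau/\ell$ and cost at most $C(\tau/\ell)^{1/\gamma}$.}
In the first model $T$ is standard exponential and independent of $\bx$. For the second, note that $L''-L'=\rho^{-1}\log(1/a)$, and let $a$ be the small solution of
\[
\tau+a^2/2=a^2(L''-L').
\]
Take $\tau'=\tau$, $\iota=0$ and $d(t)=-\log\bar R(t\wedge L'')$.

The variable $Y=\alpha(W)-1$ satisfies $|Y|\le Ca\ell$, and
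\[
\E Y=\tau+a^2/2+O(a^3\ell^3),\qquad\E Y^2=a^2+O(a^3\ell^3).
\]
Expanding the exponential, uniformly on $[0,t_*]$,
\begin{equation}\label{eq:frailty}
(\log F)'(t)=-\frac{\E\,Ye^{-(t-L')Y}}{\E\,e^{-(t-L')Y}}=a^2(t-L'')+o(a^2).
\end{equation}
For $t\le L''$, it follows that
\[
|\log F(t)-\log F(L'')|\le a^2(1+L''-t)^2\le Ca^2e^{\rho(L''-t)}=(C/M)e^{-\rho t}.
\]
Together with \eqref{eq:R}, this shows that $d$ is admissible.

The marginal hazard $\mu(t)$ of the second model is exactly one for $t<L''$. For $t>L''$ it equals $1-(\log F)'(t)$. By \eqref{eq:frailty}, the cost is
\[
\int_0^{t_*}\bbP(T>t)(\mu\log\mu-\mu+1)\,dt\le Ca^4\int_{L''}^\infty e^{-t}(1+t-L'')^2dt\le Ca^{2/\gamma}.
\]

\textit{Construction C, with $a^2=\tau$ and cost zero.}
The two models have $(\tau',\iota)=(0,0)$ and $(\tau',\iota)=(a^2,1)$. Index their functions $F$ and $\bar R$ by $\iota$. For every bounded function $\varphi$, a Gaussian change of mean gives
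\begin{equation}\label{eq:shift}
\E\big[e^{-aW-a^2/2}\varphi(a^2+aW)\big]=\E\,\varphi(aW).
\end{equation}
Apply this to $\varphi(v)=\exp\{-(e^v-1)(t-L')\}\one\{|v|\le a\ell\}$ and to its derivative in $t$. On $\{|W|\le\ell^{3/4}\}$, the integrands are those defining $F_1$, $F_0$ and their derivatives. The complementary event contributes a negligible amount. Hence $F_1-F_0$ and $F_1'-F_0'$ are negligible, uniformly on $[0,t_*]$.

Take $d=0$ in the first model and $d=\log(\bar R_0/\bar R_1)$ in the second. Both functions are admissible, and the two marginal laws of $T\wedge t_*$ coincide.

\subsection*{Completion of the proofs}

Let $\bar P_0,\bar P_1$ be the ideal laws of all the data under the two priors. Let $Q_0,Q_1$ be the corresponding laws with responses independent of covariates. We use
\[
\mathrm{TV}(\bar P_0,\bar P_1)\le\mathrm{TV}(\bar P_0,Q_0)+\mathrm{TV}(Q_0,Q_1)+\mathrm{TV}(Q_1,\bar P_1).
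\]
The outer terms are controlled by Lemma~\ref{lem:hide}, because $1+\chi^2$ multiplies over clients. The middle term is controlled by Pinsker's inequality and the total cost of all observations. Below, $c_0$ is a small constant chosen after $M$.

\textit{The pooled rate.}
Use Construction A for every client, with $\tau=c_0N^{-\gamma}$. The total cost is at most $Cc_0^{1/\gamma}$. Hence $\cL\ge cN^{-\gamma}$ in all cases. This completes the proofs of Theorem~\ref{thm:boundary}(1) and Theorem~\ref{thm:dense}.

\textit{Theorem~\ref{thm:boundary}(2).}
We may now assume that $\min(Ks^2,p)\ge m$. Put
\[
b=s\wedge\sqrt{p/K},\qquad s'=(s-1)\wedge\lceil\sqrt{p/K}\,\rceil .
\]
Then $s'\ge b/2$ and $s'^2\le4p$. Use Construction C for every client, with
\[
\tau=c_0(b/m)^{2\gamma}=c_0N^{-\gamma}\{\min(Ks^2,p)/m\}^\gamma .
\]
By \eqref{eq:u}, $u=Cc_0^{1/(2\gamma)}b/s'\le1$. By \eqref{eq:hide2}, each client has $\chi^2\le Cc_0^{1/\gamma}b^2/p\le Cc_0^{1/\gamma}/K$. Since $Q_0=Q_1$, the result follows for small $c_0$.

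\textit{Theorem~\ref{thm:sparse}.}
Let $\tau=c_0R_*$, and take $s'=s_k-1$ for client $k$. Define
\[
H_{\mathrm A}=\{k:\ell r_k^2\le R_*/2\}\ \subset\ H_{\mathrm B}=\{k:r_k^2\le R_*/2\}.
\]
Inserting these sets into \eqref{eq:Rstar} shows that
\[
N_{H_{\mathrm A}}\le(2/R_*)^{1/\gamma},\qquad N_{H_{\mathrm B}}\le(2\ell/R_*)^{1/\gamma};
\]
for an empty set the bound is trivial. Use Construction A on $H_{\mathrm A}$, Construction B on $H_{\mathrm B}\setminus H_{\mathrm A}$, and Construction C for the other clients. The total cost is at most $Cc_0^{1/\gamma}$.

Every client outside $H_{\mathrm A}$ has $a^2\le Cc_0r_k^2$. Since $p\ge N^\eta$, \eqref{eq:u} gives
\[
u\le Cc_0^{1/(2\gamma)}\Lambda\le(\eta/4)\log p
\]
for small $c_0$. By \eqref{eq:hide1}, under either prior,
\begin{equation}\label{eq:total}
1+\chi^2(\bar P_i,Q_i)\le\exp\Big(2p^{\eta/2-1}\sum_ks_k^2\Big)\le\exp(2p^{-\eta/2})\to1 .
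\end{equation}
Hence $\cL\ge cR_*$.

\textit{Theorem~\ref{thm:single}.}
Let $\tau=a^2=c_0\min\{\min_ks_k\log p/n_k,\ \ell^{-6}\}$, so that $a\ell^2=o(1)$. For client $k$, take $s'=s_k-1$ and use \eqref{eq:P} with $L'=\log w_k$. Choose $(\tau',\iota)=(0,0)$ or $(a^2,1)$, and define the ideal model by
\[
\bbP(T>t\mid W=w)=1\wedge e^{-t+P(t,w)}\qquad(t\ge0).
\]
This equals $1\wedge c(w)e^{-\alpha(w)t}$ with $c(w)=1+o(1)$, and its value at $L'$ is $\{1+o(1)\}/w_k$. The actual model therefore belongs to $\cP_0$.

The response to be compared is now $(T\vee L')\wedge t_*$. For $t>L'$ we have $|g-1|\le Ca(1+|w|)(1+t-L')$. At the atom $t=L'$ we have $|g-1|\le Ca(1+|w|)/w_k$. Hence $I_{\mathrm o}+I_{\mathrm e}\le Ca^2/w_k$. Lemma~\ref{lem:hide} applies with
\[
u=Ca^2n_k/s'\le(\eta/4)\log p,
\]
and \eqref{eq:total} holds again.

On $[L',t_*]$ the two marginal survival functions are $e^{-t}F_0(t)$ and $e^{-t}F_1(t)$. By the argument following \eqref{eq:shift}, the marginal laws are at negligible total variation distance. Thus $\mathrm{TV}(Q_0,Q_1)\to0$, and the maximal expected length is at least $0.4\tau$. \qed

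\begin{remark}\label{rem:slope}
To make $\vartheta$ a slope, use the covariates $(1,D,D\bz^\T)^\T$, where $D$ is Bernoulli$(1/2)$ and $\bz\sim\mathcal N(\mathbf 0,\bI_{p-2})$ is independent of $D$. Let the intercept be zero and let $\vartheta$ be the coefficient of $D$. Use the models above when $D=1$, and a standard exponential $T$ when $D=0$. Assumption~\ref{as:model}(ii) holds with $\kappa=3$. These data arise from the data above, with one fewer Gaussian coordinate, by a randomization that does not involve the parameters. All the lower bounds therefore persist.
\end{remark}

\end{document}
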